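\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Samples for Hilbert-valued sparse polynomials]{On the number of samples needed to reconstruct Hilbert-valued sparse polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery by $\ell_{2,1}$ minimization of infinitely many jointly sparse vectors, viewed as the Hilbert-valued coefficients of an expansion sampled at random points. The available guarantees for this problem are those of a single vector. We show that the gain from joint recovery is governed by the norm $\lambda\in[1,s]$ of the matrix of cosines of the angles between the $s$ nonzero coefficients. For every bounded orthonormal system of size $N$, order $s\log s+\lambda\log N$ samples suffice, and for $N\le e^s$ this is optimal for each configuration of angles. For polynomials of bounded degree in any number of variables, order $s+\lambda\operatorname{polylog}N$ samples suffice. If moreover each variable occurs in a sufficiently small share of the polynomials, there is a sharp phase transition at $2s-s^2/N$ samples. The support and the coefficients are deterministic throughout.
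\end{abstract}

\maketitle

\section{Introduction}

A vector in $\R^N$ with $s$ nonzero entries can be computed by $\ell_1$ minimization from about $s\log N$ random measurements \cite{CRT,CP}. The factor $\log N$ is the price of not knowing the support. When many vectors have the same support and are measured by the same matrix, one hopes that they can share this price.

We examine this hope for infinitely many vectors. Let $\Psi_1,\dots,\Psi_N$ be real orthonormal functions on a probability space, and let $\cV$ be a real separable Hilbert space, identified with $\ell_2$. An expansion $\sum_jc_j\Psi_j$ with $c_j\in\cV$ is evaluated at independent random points $y^1,\dots,y^m$. The data are $u=Ac$, where $A=(\Psi_j(y^i))\in\R^{m\times N}$ and $c\in\R^{N\times\mathbb N}$ has rows $c_j$. Assume that only the rows in an unknown set $S$ of size $s$, $1\le s<N$, are nonzero. We say that $c$ is \emph{recovered} if it is the only solution of
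\begin{equation}\label{eq:P}
\min_{x\in\cV^N}\ \sum_{j=1}^N\omega_j\|x_j\|\quad\text{subject to}\quad Ax=Ac .
\end{equation}
Unless stated otherwise the weights are $\omega_j=1$, so that the objective is the mixed norm $\|x\|_{2,1}$.

Dexter, Tran and Webster \cite{DTW} proved that forward-backward splitting converges strongly for the penalized form of \eqref{eq:P}. Among the benefits of this approach to parameterized PDEs they list a smaller number of samples, referring to \cite{ER,DE}. However, \cite{ER} assumes random coefficients, and the gains in \cite{DE} are obtained by other algorithms. For a fixed Hilbert-valued expansion, the guarantees known to us \cite{DTW2,ABDM} ask for as many samples as in the scalar case.

Our main contribution is to determine when the benefit occurs and how large it is. The answer is given by the angles between the coefficients, through the spectral norm
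\[
\lambda=\big\|\big(\cos\sphericalangle(c_i,c_j)\big)_{i,j\in S}\big\|\in[1,s].
\]
Scalar signals have $\lambda=s$, and mutually orthogonal coefficients have $\lambda=1$. For every uniformly bounded system we prove that
\begin{equation}\label{eq:introA}
m\gtrsim s\log s+\lambda\log N
\end{equation}
samples suffice, with a weighted version for systems such as Legendre polynomials (Theorem~\ref{thm:A}). The first term is what least squares needs in general when $S$ is known. Thus the search for the support costs $\lambda\log N$ rather than $s\log N$. For $N\le e^s$, the bound is optimal for every individual signal (Theorem~\ref{thm:opt}).

For polynomials of bounded degree, we replace \eqref{eq:introA} by $m\gtrsim s+\lambda\log^CN$ (Theorem~\ref{thm:B}). If also the fraction of polynomials containing any given variable, in $S$ and in the dictionary, is below $1/(\lambda\log^CN)$, we find the exact constant. Recovery then passes from failure to success at
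\begin{equation}\label{eq:mstar}
m^*=2s-s^2/N
\end{equation}
samples (Theorem~\ref{thm:C}). Asymptotically, two samples per nonzero coefficient are enough.

\subsection{A motivating example: Localized uncertainty in a diffusion equation}

Consider $-(\mathsf a(x,y)v')'=1$ on $(0,1)$ with $v(0)=0$ and zero flux at $x=1$. Let $\cV=\{v\in H^1(0,1):v(0)=0\}$, with norm $\|v'\|_{L^2}$. Suppose that the resistivity is uniformly positive and has the form
\[
1/\mathsf a(x,y)=\sum_{j\in S}\phi_j(x)\Psi_j(y),
\]
with bounded nonzero $\phi_j$. Then $v=\sum_{j\in S}c_j\Psi_j$, where $c_j'=(1-x)\phi_j$. If no point lies in more than $M$ of the supports of the $\phi_j$, the Cauchy--Schwarz inequality gives $\lambda\le M$, however large $s$ is. On the other hand, the scalar output $v(1,y)$ typically has $s$ nonzero coefficients and $\lambda=s$. So $\ell_{2,1}$ minimization for the entire solution can need fewer PDE solves than $\ell_1$ minimization for one of its point values.

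\subsection{Related works}

For a fixed scalar signal in a bounded orthonormal system, the bound $s\log N$ is proved in \cite{CRT,CP}; see also \cite[Chapter 12]{FR}, and \cite{RW,Ad} for weighted versions. A matrix that recovers \emph{all} signals with $s$ nonzero rows recovers those of rank one, so no uniform guarantee can exhibit a gain \cite{BF,ER}. Subspace methods need only $s+1$ generic measurements when the nonzero rows are linearly independent \cite{DE}. Our condition $\lambda\le s/\log^CN$ allows signals whose rank is only polylogarithmic.

More is known for Gaussian matrices. The number $\lambda$ is the sparsity-overlap function of Obozinski, Wainwright and Jordan \cite{OWJ} for identity covariance, and they showed that it governs support recovery by the group Lasso. A min-max theorem with applications to that estimator appears in \cite{MCGMT}. The curve \eqref{eq:mstar} is the large-block limit of the minimax risk of block soft thresholding \cite{DJM}. Dey and Donoho \cite{DD} identify it, by experiments and message passing, as the many-channel limit of \eqref{eq:P} for Gaussian $A$. By comparison, a scalar signal needs about $2s\log(N/s)$ Gaussian measurements when $s\ll N$ \cite{DT}. These analyses rely on Gaussian entries, whereas a row of a polynomial matrix may have $d^p$ entries generated by $d$ random variables. The need for a theory of joint recovery with structured matrices is pointed out in \cite{HC}.

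The proof of \eqref{eq:introA} is a nonlinear variant of Gross's golfing scheme \cite{Gr}, run one row at a time as in the randomized Kaczmarz method \cite{SV}. Its analysis uses the Golden--Thompson argument of \cite{AW}, the hyperbolic cosine potential \cite{Zo}, and self-normalized martingale bounds \cite{BT,APS}. The other two results use least-squares certificates in the spirit of Fuchs \cite{Fu}, and leave-one-out arguments familiar from covariance matrices with dependent entries \cite{BZ,BVZ}.

\subsection{Organization}
Section~\ref{sec:setting} reduces recovery to the existence of a dual certificate. Section~\ref{sec:results} contains the main results and their proofs. Section~\ref{sec:conclusion} discusses what remains open.

\section{Dual certificates for joint sparse recovery}\label{sec:setting}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_{2,2}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The $j$-th row $X_j$ of a matrix $X$ is treated as a column vector in products, and $X_S$ consists of the rows in $S$. The one exception is $A_S$, which consists of the \emph{columns} of $A$ in $S$; its pseudoinverse is $A_S^+$. The rows $a_1,\dots,a_m$ of $A$ are independent and satisfy $\E a_ia_i^\top=I$.

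\begin{definition}
Let $V$ have rows $V_j=\omega_jc_j/\|c_j\|$ for $j\in S$ and $V_j=0$ otherwise. We set
\[
\Gamma=VV^\top,\qquad \lambda=\|\Gamma\|,\qquad k=\tr\Gamma=\sum_{j\in S}\omega_j^2,\qquad n=N-s .
\]
\end{definition}

For unit weights, $k=s$ and $\lambda$ is as in the introduction. The following criterion is standard.

\begin{lemma}\label{lem:cert}
\textup{(a)} If $c$ solves \eqref{eq:P}, there is $Y\in\cV^m$ such that $Z=A^\top Y$ satisfies $Z_S=V_S$ and $\|Z_j\|\le\omega_j$ for $j\notin S$.

\textup{(b)} The signal $c$ is recovered if $A_S$ is injective and some $Z=A^\top Y$ satisfies
\[
\|Z_j\|+\|Z_S-V_S\|_{2,2}\,\|A_S^+Ae_j\|<\omega_j\qquad\text{for all }j\notin S .
\]
\end{lemma}

\begin{proof}
The objective is continuous, and the orthogonal complement of $\{h\in\cV^N:Ah=0\}$ is $A^\top\cV^m$. So (a) is the first-order optimality condition.

For (b), replace $Y$ by $Y+(A_S^+)^\top(V_S-Z_S)$. Then $Z_S=V_S$, and $\|Z_j\|\le(1-\vartheta)\omega_j$ off $S$ for some $\vartheta>0$. Hence every $h\in\cV^N$ satisfies
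\begin{equation}\label{eq:growth}
\sum_j\omega_j\big(\|c_j+h_j\|-\|c_j\|\big)\ge\langle Y,Ah\rangle+\vartheta\sum_{j\notin S}\omega_j\|h_j\| .
\end{equation}
If $Ah=0$, the right side is positive unless $h$ is supported in $S$. In that case $h=0$.
\end{proof}

\begin{remark}
The certificate also controls the penalized problem solved in \cite{DTW}. Let $u=Ac+e$, and let $c+h$ minimize $\sum_j\omega_j\|x_j\|+\frac\mu2\|Ax-u\|_{2,2}^2$. With $f=e-Y/\mu$, inequality \eqref{eq:growth} gives
\[
\vartheta\sum_{j\notin S}\omega_j\|h_j\|+\frac\mu2\|Ah-f\|_{2,2}^2\le\frac\mu2\|f\|_{2,2}^2 .
\]
Since $A_S$ is injective, $\|h\|_{2,2}=O(1/\mu)$ whenever $\|e\|_{2,2}\le1/\mu$, with a constant depending on $A$, $Y$ and $\vartheta$.
\end{remark}

Two observations will be used repeatedly. First, we may project the rows of $Y$ onto the span of the $c_j$. We therefore treat $V$, $Y$ and $Z$ as matrices with at most $s$ columns. Second, additional samples shrink the feasible set. So both ``$c$ solves \eqref{eq:P}'' and ``$c$ is recovered'' persist when $m$ increases.

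\section{Recovery results}\label{sec:results}

The certificates are constructed in three ways.
\begin{enumerate}
\item For bounded systems, we reduce the residual on $S$ one sample at a time, with a step that saturates on large singular values (Theorem~\ref{thm:A}).
\item For polynomials of bounded degree, we solve a weighted least-squares problem whose deterministic weights are chosen by a variational argument (Theorem~\ref{thm:B}).
\item When no variable is dominant, we use equal weights and show that all rows of $Z$ outside $S$ have almost the same norm, which we compute (Theorem~\ref{thm:C}).
\end{enumerate}

We begin by recalling three known results.

\begin{lemma}[Matrix Chernoff bound \cite{Tr}]\label{lem:chernoff}
Let $X_i$ be independent $f\times f$ matrices with $0\preceq X_i\preceq RI$ and $\mu_-I\preceq\sum\E X_i\preceq\mu_+I$. With probability at least $1-2fe^{-t}$,
\[
(\mu_-/2-Rt)I\preceq\sum X_i\preceq(2\mu_++Rt)I .
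\]
\end{lemma}

\begin{lemma}[{Small-ball bound \cite{KM}, \cite[Proposition 5.1]{Tr2}}]\label{lem:smallball}
Let $T\subset\R^N$, and let $g=m^{-1/2}\sum\pm a_i$ with independent uniform signs. For $\xi,t>0$, with probability at least $1-e^{-t^2/2}$,
\[
\inf_{x\in T}\|Ax\|\ge\xi\sqrt m\,\inf_{x\in T}\mathbb P(|\langle a_1,x\rangle|\ge2\xi)-2\,\E\sup_{x\in T}\langle g,x\rangle-\xi t .
\]
\end{lemma}

\begin{lemma}[{\cite[Section 4]{LPRT}}]\label{lem:polytope}
There is an absolute $C$ such that, for $Cm\le n\le2^m$, the absolutely convex hull of $n$ independent uniform points of $\{\pm1\}^m$ contains
\[
C^{-1}\big\{z:\|z\|_\infty\le1,\ \|z\|^2\le\log(n/m)\big\}
\]
with probability at least $1-2e^{-m/C}$.
\end{lemma}

\subsection{Bounded orthonormal systems}

Assume that $\omega_j\ge\|\Psi_j\|_\infty$ for all $j$. The rows $b_i$ of $A_S$ then satisfy $\|b_i\|^2\le k$. For a rectangular matrix $X$, let $\tanh X$ be obtained by applying $\tanh$ to its singular values. Let $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ be its symmetric dilation. The dilation of $\tanh X$ is $\tanh\widetilde X$. Put
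\[
\gamma=\frac1{400},\quad t=\log(10N),\quad\tau=\frac\gamma k,\quad\upsilon=\sqrt{\frac{\gamma}{mt}},\quad\beta=\frac\tau\upsilon .
\]
Starting from $R_0=V_S$, define matrices $U_i,R_i$ and the rows $Y_i$ of $Y$ by
\begin{equation}\label{eq:golf}
U_i=\tanh(\beta R_{i-1}),\qquad Y_i=\upsilon\,U_i^\top b_i,\qquad R_i=R_{i-1}-b_iY_i^\top .
\end{equation}
Then $Z=A^\top Y$ satisfies $Z_S=V_S-R_m$. Small singular values of the residual contract at the Kaczmarz rate $\tau$. Large ones move at the bounded speed $\upsilon$, which limits the variance of $Z_j$ in every single direction. We write $\E_i$ for expectation over $y^i$ alone.

\begin{lemma}\label{lem:golf}
The iteration \eqref{eq:golf} satisfies
\[
\sum_{i=1}^m\|Y_i\|^2\le\gamma\qquad\text{and}\qquad\E\|R_m\|_{2,2}^2\le k\exp\big(\beta\sqrt\lambda-\tau m/2\big).
\]
\end{lemma}

\begin{proof}
Since $x\tanh x\ge\tanh^2x$, we have $\beta R_{i-1}U_i^\top\succeq U_iU_i^\top$. Hence $b_i^\top R_{i-1}Y_i\ge\|Y_i\|^2/\tau$. As $k\le1/\tau$,
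\[
\|R_i\|_{2,2}^2\le\|R_{i-1}\|_{2,2}^2-(2/\tau-k)\|Y_i\|^2\le\|R_{i-1}\|_{2,2}^2-\|Y_i\|^2/\tau .
\]
Summing and using $\|R_0\|_{2,2}^2=k$ gives the first claim.

For the second, let $\Phi_i=\tr(\cosh(\beta\widetilde R_i)-I)$ and $X=\beta\widetilde R_{i-1}$. Then $\beta\widetilde R_i=X-H$, where $H$ is the dilation of $\tau b_ib_i^\top U_i$. As $\|H\|\le1$, we have $e^{\pm H}\preceq I\pm H+H^2$. The Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ therefore gives
\[
\tr\cosh(X-H)\le\tr\cosh X-\tr(H\sinh X)+\tr(H^2\cosh X).
\]
Here $\E_iH=\tau\tanh X$ and
\[
H^2=\tau^2\diag\big(\|U_i^\top b_i\|^2\,b_ib_i^\top,\ \|b_i\|^2\,U_i^\top b_ib_i^\top U_i\big).
\]
Thus $\E_iH^2\preceq\tau^2kI$ and $\tr\E_iH^2\le\tau^2k\tr\tanh^2X\le2\tau^2k\Phi_{i-1}$. Writing $\cosh X=(\cosh X-I)+I$, we get $\E_i\tr(H^2\cosh X)\le3\tau^2k\Phi_{i-1}$. Since $\sinh x\tanh x\ge\cosh x-1$,
\[
\E_i\Phi_i\le(1-\tau+3\tau^2k)\Phi_{i-1}\le(1-\tau/2)\Phi_{i-1}.
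\]
Finally, $x^2\le2(\cosh x-1)\le x^2e^{|x|}$ shows that $\Phi_m\ge\beta^2\|R_m\|_{2,2}^2$ and $\Phi_0\le\beta^2ke^{\beta\sqrt\lambda}$.
\end{proof}

\begin{theorem}\label{thm:A}
There is an absolute constant $C$ with the following property. Let $\omega_j\ge\|\Psi_j\|_\infty$ for all $j$, let $c\in\cV^N$, and let $0<\varepsilon\le1/2$. If
\[
m\ge C\big(k\log(2k)+\lambda\log(2N)\big)\log(1/\varepsilon),
\]
then $c$ is recovered with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Splitting the samples into independent blocks reduces the claim to $\varepsilon=1/2$. We exhibit five events, each of probability at least $0.9$ when $C$ is large.

First, $m\ge16\lambda t/\gamma$ gives $\beta\sqrt\lambda\le\tau m/4$. By Lemma~\ref{lem:golf}, $\E\|R_m\|_{2,2}^2\le ke^{-\gamma m/(4k)}\le10^{-3}$. So we may assume $\|R_m\|_{2,2}\le0.1$. Second, by Lemma~\ref{lem:chernoff} we may assume $A_S^\top A_S\succeq(m/4)I$. Then $\|A_S^+Ae_j\|\le2\omega_j$ for all $j$.

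Next put $v=m\upsilon^2=\gamma/t$ and
\[
Q=\sum_{i=1}^m\big(Y_iY_i^\top+\E_iY_iY_i^\top\big),\qquad\text{where}\quad\E_iY_iY_i^\top=\upsilon^2U_i^\top U_i\preceq\upsilon^2I .
\]
Lemma~\ref{lem:golf} gives $\E\tr Q\le2\gamma$, and our third event is $\tr Q\le20\gamma$. The matrices $W_i=Y_iY_i^\top/(k\upsilon^2)$ lie between $0$ and $I$, so $\E_ie^{W_i}\preceq(1+(e-1)/k)I$. Repeated use of the Golden--Thompson inequality yields $\E\tr\exp(\sum W_i)\le se^{(e-1)m/k}$. Hence $\|\sum W_i\|\le2m/k$ except with probability $se^{-(3-e)m/k}$. On this fourth event, $\|Q\|\le3v$.

Now fix $j\notin S$, and write $z=Z_j/\omega_j=\sum_i\xi_iY_i$ with $\xi_i=\Psi_j(y^i)/\omega_j\in[-1,1]$. Orthogonality gives $\E_i\xi_iY_i=0$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. So every centered variable $X$ satisfies $\E\exp(X-X^2/2-\E X^2/2)\le1$. Applying this successively to $\xi_i\langle\eta,Y_i\rangle$, we obtain
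\[
\E\exp\big(\langle\eta,z\rangle-\tfrac12\eta^\top Q\eta\big)\le1\qquad\text{for every fixed }\eta .
\]
Averaging over a Gaussian $\eta$ with covariance $I/v$ gives
\[
\E\Big[\det(I+Q/v)^{-1/2}\exp\big(\tfrac12z^\top(Q+vI)^{-1}z\big)\Big]\le1 .
\]
We use $\log\det(I+Q/v)\le\tr Q/v$, Markov's inequality and a union bound. With probability at least $1-Ne^{-t}=0.9$, all $j\notin S$ satisfy
\[
\|Z_j\|^2/\omega_j^2\le(\|Q\|+v)(\tr Q/v+2t).
\]
On the intersection of the five events, the right side is at most $88\gamma<1/4$. Lemma~\ref{lem:cert}(b) applies, because $1/2+0.1\cdot2<1$.
\end{proof}

If $\|\Psi_j\|_\infty\le\Theta$ for all $j$, the weights $\omega_j=\Theta$ give the unweighted program, and we obtain \eqref{eq:introA}. The next theorem shows that no other property of the signal can improve this bound for all systems.

\begin{theorem}\label{thm:opt}
There are absolute constants $\gamma_0>0$ and $s_0$ with the following property. Let $s_0\le s<N\le e^s$, let $\omega_j=1$, and let $c\in\cV^N$ be any signal with $s$ nonzero rows. There is an orthonormal system of $\pm1$-valued monomials on a discrete cube such that, for
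\[
m\le\gamma_0(s\log s+\lambda\log N),
\]
the signal $c$ does not solve \eqref{eq:P}, with probability at least $1/2$.
\end{theorem}

\begin{proof}
We choose a large constant $C_1\ge5$, then $\gamma_0$, and then $s_0$.

Suppose first that $\lambda\log N\le C_1s\log s$, so that $m\le\frac18s\log s$. Take $S'\subset S$ with $|S'|=2^q>s/2$. Let the $\Psi_j$, $j\in S'$, be the multilinear monomials in $y_1,\dots,y_q$, each multiplied by a fixed sign. Let the other $\Psi_j$ be further independent coordinates. For $z\in\{\pm1\}^q$, let $h^z\in\R^N$ have entries $\Psi_j(z)$ on $S'$ and zero elsewhere. If no sample begins with $z$, then $Ah^z=0$, and a certificate as in Lemma~\ref{lem:cert}(a) forces $V^\top h^z=0$.

For uniformly random signs, $V^\top h^z=0$ has probability at most $1/2$. So we can fix the signs such that $V^\top h^z\ne0$ for at least $s/4$ points $z$. Each point is missed with probability $(1-2^{-q})^m\ge s^{-1/2}$, and these events are negatively correlated. By Chebyshev's inequality, one of these points is missed with probability at least $1-4/\sqrt s$.

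Suppose now that $\lambda\log N>C_1s\log s$. Then $N\ge s^{C_1}$ and $\lambda\ge C_1\log s$. We may take $m=\lfloor2\gamma_0\lambda\log N\rfloor$, so that $\log_2N\le m\le s^2$ and $n/m\ge\sqrt N$. Let $\Psi_j=y_j$. Let $x$ be a unit eigenvector of $\Gamma$ for $\lambda$; it is supported in $S$. By the inequalities of Markov and Hoeffding, with probability at least $0.8$ we have $\|Ax\|^2\le10m$ and $\|Ax\|_\infty^2\le6\log s$. By Lemma~\ref{lem:polytope}, with probability at least $1/2$ there is then a vector $z$ supported outside $S$ with $Az=Ax$ and
\[
\|z\|_1\le C\max\big\{\sqrt{\log s},\sqrt{m/\log N}\big\}<\sqrt\lambda .
\]
A certificate would give $\sqrt\lambda=\|V^\top x\|=\|Y^\top Ax\|=\|Z^\top z\|\le\|z\|_1$, a contradiction.
\end{proof}

\subsection{Polynomials of bounded degree}

From now on $\omega_j=1$, and we work under the following assumption. It covers Legendre, Chebyshev, Hermite and Walsh polynomials.

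\begin{assumption}\label{ass:poly}
The coordinates of $y\in\R^d$ are independent with a common subgaussian law $\rho$. The $\Psi_j$ are distinct tensor products of the orthonormal polynomials of $\rho$, of total degree at most $p$.
\end{assumption}

Constants may depend on $p$ and $\rho$, but not on $d$. We assume that $N$ is large and write $L=\log N$. Every polynomial $f$ of degree at most $2p$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_{L^q}\le Cq^C\|f\|_{L^2},\qquad q\ge2 .
\end{equation}
In one variable this follows from the moments of $\rho$, and in general from the tensorization of hypercontractivity \cite[Section 3]{MOO}. Let $a=a_1$ and let $B$ be a fixed matrix. Minkowski's inequality and the singular value decomposition give
\begin{equation}\label{eq:moments}
\big\|\,\|Ba\|\,\big\|_{L^q}\le Cq^C\|B\|_{2,2},\qquad\|a^\top Ba\|_{L^q}\le Cq^C\|B\|_* .
\end{equation}
Also, if $F$ is a function of independent variables and $F_i$ does not depend on the $i$-th one, Burkholder's inequality gives
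\begin{equation}\label{eq:ES}
\|F-\E F\|_{L^q}\le Cq\Big(\sum_i\|F-F_i\|_{L^q}^2\Big)^{1/2}.
\end{equation}

For deterministic $\psi>0$, we write $X\prec\psi$ or $X=O_\prec(\psi)$ if there is $C$ such that $\|X\|_{L^q}\le C_bL^C\psi$ for $q=b\log N$ and each fixed $b\ge1$. Such bounds can be added and multiplied. They imply $|X|\le CL^C\psi$ with probability at least $1-N^{-3}$. An event is \emph{negligible} if its probability is at most $N^Ce^{-L^3}$. By \eqref{eq:hyper}, $|f|\le L^C\|f\|_{L^2}$ outside a negligible event. Every variable to which we apply $\prec$ has $L^q$ norms at most $(Nq)^C$. By H\"older's inequality, negligible events can therefore be ignored in proving these bounds.

Let $s\le m\le N^2$ and $N^{-2}\le\theta\le1$. Let $D$ be a deterministic diagonal matrix with entries in $[1/2,N]$, equal to $1$ on $S$. Our certificate is the minimizer of
\[
J(Y)=\|D^{-1/2}(A^\top Y-V)\|_{2,2}^2+\theta\|Y\|_{2,2}^2 .
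\]
With $G=(D+\theta^{-1}A^\top A)^{-1}$, the normal equations give
\begin{equation}\label{eq:LS}
Y=\theta^{-1}AGV,\qquad Z=A^\top Y=V-DGV,\qquad J(Y)=\tr(\Gamma G).
\end{equation}
Let $A_0$, $G_0$ and $Z^0$ be the corresponding matrices when the first row $a$ is deleted. Set $\ell=\theta+a^\top G_0a$ and $g_j=a^\top G_0De_j$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:SM}
G=G_0-\frac{G_0aa^\top G_0}{\ell},\quad\frac{Ga}{\theta}=\frac{G_0a}\ell,\quad Y_1=\frac{V^\top G_0a}{\ell},\quad Z_j=Z_j^0+g_jY_1 .
\end{equation}
The next lemma explains the role of $\lambda$: when $\lambda\ll m$, the norm of each row of $Z$ is almost deterministic.

\begin{lemma}\label{lem:conc}
Let $j\notin S$ and $\alpha_j=1+(\E\|Z_j\|^2)^{1/2}$. Suppose that
\begin{equation}\label{eq:apriori}
\|G_0\|\prec1/m,\qquad\|G_0De_j\|\prec1,\qquad1/\ell\prec1 .
\end{equation}
Then $g_j\prec1$ and $\|Y_1\|\prec\sqrt s/m$. Both $a^\top G_0VZ_j^0$ and $\|Z_j\|^2-\|Z_j^0\|^2$ are $O_\prec(\alpha_j\sqrt\lambda/m)$, and
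\[
\|Z_j\|^2-\E\|Z_j\|^2\prec\alpha_j\sqrt{\lambda/m}.
\]
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:moments}, conditionally on $A_0$. They give $\|Z_j-Z_j^0\|\prec\sqrt s/m$. The samples are exchangeable, so \eqref{eq:ES} applied to $\|Z_j\|$ shows that $\|Z_j\|$ and $\|Z_j^0\|$ are $O_\prec(\alpha_j)$. Since $\|V\|=\sqrt\lambda$, the vector $G_0VZ_j^0$ has norm $O_\prec(\alpha_j\sqrt\lambda/m)$. It is independent of $a$, which gives the third bound. The fourth follows from
\[
\|Z_j\|^2-\|Z_j^0\|^2=2g_j\ell^{-1}a^\top G_0VZ_j^0+g_j^2\|Y_1\|^2 .
\]
The last is \eqref{eq:ES} applied to $\|Z_j\|^2$.
\end{proof}

\begin{theorem}\label{thm:B}
Let Assumption~\ref{ass:poly} hold. There are $C_0$ and $N_0$, depending only on $p$ and $\rho$, such that for $N\ge N_0$ any given $c\in\cV^N$ is recovered with probability at least $1-1/N$ whenever
\[
m\ge C_0\big(s+\lambda\log^{C_0}N\big).
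\]
\end{theorem}

\begin{proof}
Take the smallest admissible $m$, and let $\theta=1$. For $j\notin S$ let $D_{jj}=1/w_j$, where $w_j=1/n+\pi_j$ and $\pi$ is a probability vector. Thus $\sum w_j=2$.

We first fix $\pi$. For a small constant $\gamma_1$, let $T$ be the set of unit vectors with $\sum_{j\notin S}x_j^2/w_j\le\gamma_1m$. The vector $g$ of Lemma~\ref{lem:smallball} has identity covariance, so
\[
\E\sup_{x\in T}\langle g,x\rangle\le\sqrt s+\sqrt{2\gamma_1m}.
\]
By \eqref{eq:hyper} and the Paley--Zygmund inequality, $\mathbb P(|\langle a,x\rangle|\ge1/2)\ge1/C$ for unit $x$. Hence $\|Ax\|^2\ge m/C$ on $T$, except with probability $e^{-m/C}$. Unit vectors outside $T$ satisfy $x^\top Dx>\gamma_1m$. Outside this negligible event we therefore have
\begin{equation}\label{eq:Gbound}
\|G\|\le C/m,\qquad A_S^\top A_S\succeq(m/C)I .
\end{equation}
The same holds for $A_0$. As $\|G\|\le2$ always, we get $F(w):=\E\tr(\Gamma G)\le Cs/m$, uniformly in $\pi$.

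Now choose $\pi$ to maximize $F$ over the simplex. Differentiating $G$ and using \eqref{eq:LS} gives $\partial F/\partial w_j=\E\|Z_j\|^2$. At a maximizer, $\pi$ is supported where this derivative is largest. So for every $j\notin S$,
\[
\E\|Z_j\|^2\le\sum_{i\notin S}\pi_i\,\E\|Z_i\|^2\le\E J(Y)=F(w)\le1/8 .
\]

We verify \eqref{eq:apriori}. We have $\ell\ge1$, $G_0De_j=e_j-G_0A_0^\top A_0e_j$ and $\|G_0A_0^\top\|^2\le\|G_0\|\prec1/m$. Since $\|A_0e_j\|\prec\sqrt m$, all three conditions hold. For large $C_0$, Lemma~\ref{lem:conc} and \eqref{eq:Gbound} show that with probability at least $1-1/N$, all $j\notin S$ satisfy $\|Z_j\|\le1/2$ and
\[
\|Z_S-V_S\|_{2,2}\|A_S^+Ae_j\|\le\sqrt s\,\|G\|\,L^C\le CL^C/\sqrt m<1/2 .
\]
Lemma~\ref{lem:cert}(b) completes the proof.
\end{proof}

\subsection{The phase transition}

To obtain the exact constant we need one more parameter.

\begin{definition}
Let $I_l$ be the set of $j$ for which $\Psi_j$ depends on $y_l$. The \emph{largest share of a variable} is
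\[
\iota=\max_{1\le l\le d}\Big(\frac{|S\cap I_l|}{s}+\frac{|I_l|}{N}\Big).
\]
\end{definition}

For the full total degree space, $|I_l|/N=p/(d+p)$. In the next three lemmas we fix $\delta>0$, allow constants to depend on it, and assume
\begin{equation}\label{eq:standing}
s\ge2,\qquad\lambda\iota\le L^{-C_0},\qquad(1+\delta)s\le m\le\min\{3s,(1-\delta)N\}.
\end{equation}
Here $C_0$ is large compared with all the exponents $C$ below, which do not depend on it. Note that $\iota\ge1/s$, so $s\ge\lambda L^{C_0}$. Let $\Delta$ be the diagonal matrix equal to $s$ on $S$ and to $N$ elsewhere. Then $\tr\Delta^{-1}\le2$.

\begin{lemma}\label{lem:quad}
For every fixed symmetric matrix $M$ and every $q\ge2$,
\[
\|a^\top Ma-\tr M\|_{L^q}\le Cq^C\sqrt\iota\,\|M\Delta^{1/2}\|_{2,2}.
\]
\end{lemma}

\begin{proof}
Let $P_l$ be the coordinate projection onto $I_l$. The form $a^\top(I-P_l)M(I-P_l)a$ does not depend on $y_l$. Its matrix differs from $M$ by a matrix of nuclear norm at most
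\[
2\|MP_l\|_*\le2\|M\Delta^{1/2}P_l\|_{2,2}\|\Delta^{-1/2}P_l\|_{2,2}\le2\sqrt\iota\,\|M\Delta^{1/2}P_l\|_{2,2}.
\]
Apply \eqref{eq:ES} to the coordinates of $y$, and use \eqref{eq:moments} and $\sum_lP_l\preceq pI$.
\end{proof}

\begin{lemma}\label{lem:sing}
Let $\Pi$ be the orthogonal projection onto the row space of $A$. Outside a negligible event:
\begin{enumerate}
\item[(a)] $\|A\|^2\le L^CN$, $\|A_S\|^2\le L^Cs$, and $\|Ae_j\|^2\le Cs$ for all $j$;
\item[(b)] $A_S^\top A_S\succeq L^{-C}sI$;
\item[(c)] $AA^\top\succeq C^{-1}I$, and $\Pi_{jj}\le L^Cs/N$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F\subset\R^N$ be a fixed subspace of dimension $f$, and let $B$ consist of $m'$ rows of $A$. By \eqref{eq:moments}, the projections of these rows onto $F$ have squared norm at most $L^Cf$ outside a negligible event. Truncating at this level changes their covariance by $o(1)$. Lemma~\ref{lem:chernoff} with $t=L^3$ gives, outside a negligible event,
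\begin{equation}\label{eq:sub}
(m'/4-L^{C_1}f)\|x\|^2\le\|Bx\|^2\le(2m'+L^{C_1}f)\|x\|^2\qquad(x\in F).
\end{equation}
This proves (a).

For (b), let $\eta=L^{-C_1-1}$. Let $B$ consist of the first $\lfloor(1-\eta)s\rfloor$ rows of $A_S$, and let $B'$ consist of the others. Let $d_i$ be the distance from the $i$-th row of $B$ to the span of its other rows. Then $d_i^2=a_i^\top Pa_i$, where $P$ is a projection in $\R^S$ that is independent of $a_i$ and has rank at least $\eta s$. Outside a negligible event, Lemma~\ref{lem:quad} gives $d_i^2\ge\eta s-L^C\sqrt\iota\,s\ge\eta s/2$. Thus
\[
\tr(BB^\top)^{-1}=\sum_id_i^{-2}\le2/\eta .
\]
So $BB^\top$ has at most $\eta s$ eigenvalues below $\eta^2s/2$. The eigenvectors of $B^\top B$ with eigenvalues below this level span a space $F$ of dimension at most $3\eta s$.

The matrix $B'$ is independent of $F$ and has at least $\delta s$ rows. By \eqref{eq:sub}, $\|B'x\|^2\ge(s/C)\|x\|^2$ on $F$. For $x=x'+x''\in\R^S$ with $x'\in F$ and $x''\perp F$, we conclude that
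\[
\sqrt s\,\|x''\|\le\sqrt2\,\eta^{-1}\|Bx\|,\qquad\sqrt{s/C}\,\|x'\|\le\|B'x\|+L^C\sqrt s\,\|x''\| .
\]
This proves (b).

The same distance argument in $\R^N$ shows that each row of $A$ has squared distance at least $\delta N/2$ from the span of the others. Hence $\tr(AA^\top)^{-1}\le2/\delta$. Finally, let $Q_i$ project onto the orthogonal complement of $a_1,\dots,a_{i-1}$. Gram--Schmidt orthogonalization and \eqref{eq:hyper} give
\[
\Pi_{jj}=\sum_{i=1}^m\frac{\langle a_i,Q_ie_j\rangle^2}{\|Q_ia_i\|^2}\le\frac{L^Cs}{N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rows}
In \eqref{eq:LS}, take $\theta=N^{-2}$ and $D_{jj}=N$ for $j\notin S$. Then $\|Z_S-V_S\|_{2,2}\prec s^{-1/2}$ and, uniformly in $j\notin S$,
\[
\|Z_j\|^2=\zeta+O_\prec(\sqrt{\lambda\iota}),\qquad\text{where}\quad\zeta=\frac{s(N-m)}{n(m-s)} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bounds \eqref{eq:apriori}.} Lemma~\ref{lem:sing} also applies to $A_0$. Outside a negligible event, its parts (a) and (b) give $s\|x_S\|^2\le L^C(\|A_0x\|^2+N\|x_{S^c}\|^2)$ for all $x\in\R^N$. That is,
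\begin{equation}\label{eq:Delta}
\Delta\preceq L^C(D+A_0^\top A_0),\qquad\text{so}\qquad G\preceq G_0\preceq L^C\Delta^{-1}.
\end{equation}
Therefore
\begin{equation}\label{eq:G0}
\|G_0\|\prec s^{-1},\quad\|G_0\Delta^{1/2}\|\prec s^{-1/2},\quad\|G_0\Delta^{1/2}\|_{2,2}\prec1,\quad\tr G_0\prec1 .
\end{equation}
In particular, $\|Z_S-V_S\|_{2,2}\le\sqrt s\,\|G\|\prec s^{-1/2}$.

The vector $x=G_0De_j$ minimizes $\theta^{-1}\|A_0x\|^2+\|D^{1/2}(x-e_j)\|^2$. Testing with the projection of $e_j$ onto $\ker A_0$ and using Lemma~\ref{lem:sing}(c), we see that the minimum is at most $L^Cs$. Also $\|A_0e_j\|^2\le Cs$. Applying the first inequality in \eqref{eq:Delta} to $x-e_j$ gives $\|G_0De_j\|\prec1$.

Let $\kappa=\E\tr G$. Since $G^{-1}\preceq NI+\theta^{-1}A^\top A$, we always have $\tr G_0\ge\tr G\ge(N-m)/N\ge\delta$. So $\delta\le\kappa\le L^C$. By Lemma~\ref{lem:quad} and \eqref{eq:Delta}, $|\ell-\tr G_0|\le L^C\sqrt\iota$ outside a negligible event, and then $\ell\ge\delta/2$. This completes the proof of \eqref{eq:apriori}. Moreover $0\le\tr(G_0-G)\le\|G_0\|$, so \eqref{eq:ES} gives $\tr G_0-\kappa\prec s^{-1/2}$. We conclude that
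\begin{equation}\label{eq:ell}
\ell^{-1}-\kappa^{-1}\prec\sqrt\iota .
\end{equation}

\emph{Step 2: traces.} Start from $I=DG+\theta^{-1}\sum_ia_ia_i^\top G$. For a fixed matrix $B$, exchangeability and \eqref{eq:SM} give
\begin{equation}\label{eq:trace}
\tr B=\E\tr(DGB)+m\,\E\big[\ell^{-1}a^\top G_0Ba\big].
\end{equation}
If $\|G_0B\|_*\prec\psi$, then by \eqref{eq:moments} and \eqref{eq:ell} the last term equals
\[
(m/\kappa)\,\E\tr(G_0B)+O_\prec(m\psi\sqrt\iota).
\]

First let $B\succeq0$ be supported on $S\times S$, with trace $s$. Then $\|G_0B\|_*\prec1$ and $\tr(DGB)=\tr(GB)\prec1$. Also $\tr((G_0-G)B)=a^\top G_0BG_0a/\ell\prec1/s$. Hence
\begin{equation}\label{eq:onS}
\E\tr(GB)=\kappa s/m+O_\prec(\sqrt\iota).
\end{equation}
This applies to $\Gamma$ and to the coordinate projection onto $S$.

Next take $B=I$ in \eqref{eq:trace}. As $\ell^{-1}a^\top G_0a=1-\theta/\ell$, we obtain $\E\sum_{j\notin S}G_{jj}=1-m/N+O_\prec(1/N)$. Adding the diagonal entries in $S$ gives $\kappa=\kappa s/m+1-m/N+O_\prec(\sqrt\iota)$. We solve for $\kappa$ and substitute in \eqref{eq:onS}:
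\begin{equation}\label{eq:value}
\E J(Y)=\E\tr(\Gamma G)=(n/N)\,\zeta+O_\prec(\sqrt\iota).
\end{equation}

Finally take $B=e_je_j^\top$ with $j\notin S$, for which $\|G_0B\|_*\prec1/N$. We have $N(G_0-G)_{jj}=g_j^2/(N\ell)\prec1/N$. With $\sigma=1+m/(\kappa N)$, identity \eqref{eq:trace} reads $1=\sigma N\,\E G_{jj}+O_\prec(\sqrt\iota)$. Together with \eqref{eq:ES}, this gives
\begin{equation}\label{eq:diag}
N(G_0)_{jj}=1/\sigma+O_\prec(\sqrt\iota).
\end{equation}

\emph{Step 3: the rows have equal norms.} Fix $j\notin S$ and let $\xi=\langle a,e_j\rangle$. From $Z_j=\sum_i\langle a_i,e_j\rangle Y_i$, exchangeability and \eqref{eq:SM},
\begin{equation}\label{eq:two}
\E\|Z_j\|^2=m\,\E\big[\ell^{-1}\xi\,a^\top G_0VZ_j^0\big]+m\,\E\big[\xi g_j\|Y_1\|^2\big].
\end{equation}
In the first term we replace $\ell^{-1}$ by $\kappa^{-1}$. By Lemma~\ref{lem:conc} and \eqref{eq:ell}, the error is $O_\prec(\alpha_j\sqrt{\lambda\iota})$. Since $\E_1\xi a=e_j$ and $V^\top G_0e_j=-Z_j^0/N$, what remains is $-\frac{m}{\kappa N}\E\|Z_j^0\|^2$. By Lemma~\ref{lem:conc} again, the first term equals
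\[
(1-\sigma)\,\E\|Z_j\|^2+O_\prec(\alpha_j\sqrt{\lambda\iota}).
\]

For the second term let $M=mG_0\Gamma G_0$, so that $m\|Y_1\|^2=a^\top Ma/\ell^2$. From \eqref{eq:G0} and $\|\Gamma\|_{2,2}\le\sqrt{\lambda s}$, we get $\tr M\prec1$ and $\|M\Delta^{1/2}\|_{2,2}\prec\sqrt\lambda$. Lemma~\ref{lem:quad} and \eqref{eq:ell} give
\[
m\|Y_1\|^2=\kappa^{-2}\tr M+O_\prec(\sqrt{\lambda\iota}).
\]
Since $\E_1\xi g_j=N(G_0)_{jj}$, it follows from \eqref{eq:diag} that the second term is $\E\tr M/(\sigma\kappa^2)+O_\prec(\sqrt{\lambda\iota})$. So \eqref{eq:two} becomes
\[
\E\|Z_j\|^2=\zeta'+O_\prec(\alpha_j\sqrt{\lambda\iota}),\qquad\zeta'=\E\tr M/(\sigma\kappa)^2\le L^C .
\]
This implies $\alpha_j\le L^C$. The number $\zeta'$ does not depend on $j$, and we identify it from
\[
J(Y)=\frac1N\sum_{j\notin S}\|Z_j\|^2+\|Z_S-V_S\|_{2,2}^2+\theta\|Y\|_{2,2}^2 .
\]
The last two terms are $O_\prec(1/s)$, and $n\ge\delta N$. By \eqref{eq:value}, $\zeta'=\zeta+O_\prec(\sqrt{\lambda\iota})$. The last bound of Lemma~\ref{lem:conc} finishes the proof.
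\end{proof}

\begin{theorem}\label{thm:C}
Let Assumption~\ref{ass:poly} hold, and let $0<\varepsilon<1$. There are $C_0$ and $N_0$, depending only on $p$, $\rho$ and $\varepsilon$, with the following property. Let $N\ge N_0$, and let $c\in\cV^N$ satisfy
\[
2\le s\le(1-\varepsilon)N,\qquad\lambda\iota\le(\log N)^{-C_0}.
\]
Put $m^*=2s-s^2/N$. Then, with probability at least $1-1/N$:
\begin{enumerate}
\item if $m\ge(1+\varepsilon)m^*$, the signal $c$ is recovered;
\item if $m\le(1-\varepsilon)m^*$, the signal $c$ does not solve \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=\varepsilon^2/4$. By monotonicity we may take $m$ to be an integer nearest to $(1\pm\delta)m^*$. Since $(1+\varepsilon)s\le m^*\le\min\{2s,(1-\varepsilon^2)N\}$, condition \eqref{eq:standing} holds. A direct computation gives
\[
1-\zeta=\frac{N(m-m^*)}{n(m-s)} .
\]
So $\zeta\le1-\delta/3$ in case (1), and $\zeta\ge1+\delta/3$ in case (2). For large $C_0$, with probability at least $1-1/N$, the conclusions of Lemma~\ref{lem:sing} hold and Lemma~\ref{lem:rows} gives
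\[
\max_{j\notin S}\big|\|Z_j\|^2-\zeta\big|\le\delta/6,\qquad\|Z_S-V_S\|_{2,2}\le L^C/\sqrt s .
\]

In case (1), Lemma~\ref{lem:sing} shows that $A_S$ is injective and $\|A_S^+Ae_j\|\le L^C$. Since $s\ge L^{C_0}$, Lemma~\ref{lem:cert}(b) applies.

In case (2), we have $J(Y)\ge(1+\delta/6)n/N$. Suppose that $c$ solves \eqref{eq:P}, and let $Y'$ be given by Lemma~\ref{lem:cert}(a). By Lemma~\ref{lem:sing}(c), $\|Y'\|_{2,2}^2\le C\|A^\top Y'\|_{2,2}^2\le CN$. Hence $J(Y')\le n/N+C/N<J(Y)$, which contradicts the minimality of $Y$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have shown that the number of samples needed by mixed norm minimization depends on the angles between the coefficients, and not on the number of channels. When the coefficients point in many directions, the unknown support costs at most a constant factor over the usual sampling requirement of least squares. For polynomials of bounded degree with no dominant variable, the number of samples per nonzero coefficient is asymptotically $2-s/N$. None of the bounds involves a discretization of $\cV$. When $\lambda$ is comparable to $s$, Theorem~\ref{thm:opt} shows that no gain in order can be expected in general.

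Two questions remain open. Theorem~\ref{thm:C} does not give the exact constant for strongly anisotropic supports or for growing degrees. Also, we have treated exactly sparse expansions, with only a basic stability estimate. Optimal error bounds for compressible expansions at the same sample sizes would carry these results to a wider class of parameterized PDEs.

\begin{thebibliography}{99}

\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, \emph{Improved algorithms for linear stochastic bandits}, Adv. Neural Inf. Process. Syst. 24 (2011).

\bibitem{Ad} B. Adcock, \emph{Infinite-dimensional compressed sensing and function interpolation}, Found. Comput. Math. 18 (2018).

\bibitem{ABDM} B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga, \emph{On efficient algorithms for computing near-best polynomial approximations to high-dimensional, Hilbert-valued functions from limited samples}, Mem. Eur. Math. Soc. 13 (2024).

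\bibitem{AW} R. Ahlswede and A. Winter, \emph{Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory 48 (2002).

\bibitem{BZ} Z. Bai and W. Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica 18 (2008).

\bibitem{BT} B. Bercu and A. Touati, \emph{Exponential inequalities for self-normalized martingales with applications}, Ann. Appl. Probab. 18 (2008).

\bibitem{BF} E. van den Berg and M. P. Friedlander, \emph{Joint-sparse recovery from multiple measurements}, arXiv:0904.2051.

\bibitem{BVZ} J. Bryson, R. Vershynin, and H. Zhao, \emph{Marchenko--Pastur law with relaxed independence conditions}, Random Matrices Theory Appl. 10 (2021).

\bibitem{CP} E. J. Cand\`es and Y. Plan, \emph{A probabilistic and RIPless theory of compressed sensing}, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, \emph{Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory 52 (2006).

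\bibitem{MCGMT} \emph{A convex Gaussian min-max theorem for matrix variables}, arXiv:2612.44434.

\bibitem{DE} M. E. Davies and Y. C. Eldar, \emph{Rank awareness in joint sparse recovery}, IEEE Trans. Inform. Theory 58 (2012).

\bibitem{DTW2} N. Dexter, H. Tran, and C. G. Webster, \emph{A mixed $\ell_1$ regularization approach for sparse simultaneous approximation of parameterized PDEs}, ESAIM Math. Model. Numer. Anal. 53 (2019).

\bibitem{DTW} N. Dexter, H. Tran, and C. G. Webster, \emph{On the strong convergence of forward-backward splitting in reconstructing jointly sparse signals}, Set-Valued Var. Anal. 30 (2022).

\bibitem{DD} A. Dey and D. Donoho, \emph{Optimal vector compressed sensing using James Stein shrinkage}, arXiv:2505.00326.

\bibitem{DJM} D. Donoho, I. Johnstone, and A. Montanari, \emph{Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising}, IEEE Trans. Inform. Theory 59 (2013).

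\bibitem{DT} D. Donoho and J. Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. 22 (2009).

\bibitem{ER} Y. C. Eldar and H. Rauhut, \emph{Average case analysis of multichannel sparse recovery using convex relaxation}, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{Fu} J.-J. Fuchs, \emph{On sparse representations in arbitrary redundant bases}, IEEE Trans. Inform. Theory 50 (2004).

\bibitem{Gr} D. Gross, \emph{Recovering low-rank matrices from few coefficients in any basis}, IEEE Trans. Inform. Theory 57 (2011).

\bibitem{HC} S. Haghighatshoar and G. Caire, \emph{Multiple measurement vectors problem: a decoupling property and its applications}, arXiv:1810.13421.

\bibitem{KM} V. Koltchinskii and S. Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, Int. Math. Res. Not. (2015).

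\bibitem{LPRT} A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, \emph{Smallest singular value of random matrices and geometry of random polytopes}, Adv. Math. 195 (2005).

\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. 171 (2010).

\bibitem{OWJ} G. Obozinski, M. J. Wainwright, and M. I. Jordan, \emph{Support union recovery in high-dimensional multivariate regression}, Ann. Statist. 39 (2011).

\bibitem{RW} H. Rauhut and R. Ward, \emph{Interpolation via weighted $\ell_1$ minimization}, Appl. Comput. Harmon. Anal. 40 (2016).

\bibitem{SV} T. Strohmer and R. Vershynin, \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. 15 (2009).

\bibitem{Tr} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).

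\bibitem{Tr2} J. A. Tropp, \emph{Convex recovery of a structured signal from independent random linear measurements}, in Sampling Theory, a Renaissance, Birkh\"auser, 2015.

\bibitem{Zo} A. Zouzias, \emph{A matrix hyperbolic cosine algorithm and applications}, Proc. ICALP, 2012.

\end{thebibliography}

\end{document}
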